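# Decentralized Safe Control of Inverters on RL Networks with Current and Voltage Magnitude Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverter must keep its current below a limit, using a voltage that is itself bounded by its dc link. The usual safety filter enforces the current limit, but in a network it can demand an arbitrarily large voltage. We ask whether local controllers can respect both limits and still reach every admissible operating point.

We give a closed-form local filter for networks of *RL* branches of any size and topology. We assume ideal continuous-time measurements and a path from each bus to a stiff source or to neutral. From every safe initial state, the filter keeps all inverter currents within their limits. If the nominal and grid voltages are eventually constant, it converges to any setpoint that respects the current limits, including setpoints on the boundary. When all branches share one $R/L$ ratio, no inverter ever exceeds the largest nominal or grid voltage magnitude. Otherwise the excess is at most an explicit resistive drop along a path, and in the worst case no controller can do better. A variant with a fixed current margin converges exponentially and accommodates sufficiently slow outer control loops.

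**Keywords:** current limits, modulation limits, inverter networks, safety filter, decentralized control, global convergence

## 1. Introduction

Inverters are increasingly expected to behave as voltage sources, yet they tolerate very little overcurrent. Their controllers are therefore paired with current limiters, which can prevent a return to normal operation after a disturbance [2]. A limiter acts through the bridge voltage, and the dc link bounds that voltage as well. A guarantee on the current is useful only if the voltage it calls for is available.

Voltage limiters bound the drop across the output inductor [3], [4]. This bounds the steady-state current, but the current can still overshoot during transients. Safety filters based on control barrier functions (CBFs) [5] bound the current at all times. Joswig-Jones and Zhang [1] study such a filter for one inverter on an infinite bus, with a linearized model and an inverter voltage magnitude equal to that of the grid. They show that safety and stability are compatible for every feasible setpoint, and they leave networks, disturbances and magnitude control to future work.

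Other work treats parts of this problem. Rathnayake and Geng [6] prove current safety for one inverter with unconstrained bridge voltage. Groß [7] and Afshari and Groß [8] include the modulation limit in the optimization problem of a converter, so that the constraints hold as long as this problem is feasible. For networks, Desai et al. [9] and Zhou and Gu [10] give stability conditions under current limiting in phasor models, which omit the transients that cause overshoot. Groß et al. [11] include line dynamics, for a common $R/L$ ratio, but no limits. We know of no earlier result that gives both limits together with global convergence on a dynamic network.

In this work we construct a filter that needs no communication and no network model. It is a voltage limiter whose radius is cut immediately when a barrier condition requires it, and is then released ever more slowly. On the *RL* networks of Section 2 we prove the following.

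- The current limits hold for arbitrary nominal and grid voltages. Once these voltages are constant, the network converges to any feasible setpoint.
- With a common $R/L$ ratio, the filter needs no voltage beyond the largest nominal or grid magnitude. This extends the zero-headroom conclusion of [1] to any number of inverters, without linearization. Unlike [1], we let the voltage magnitude fall while the filter acts.
- With unequal ratios, the extra voltage is bounded by a resistive drop, and this bound is sharp in the worst case even for centralized controllers.
- With a fixed current margin and a sufficiently slow outer loop, the full dynamics converge from any compact part of the region of attraction of an exponentially stable equilibrium of the phasor model.

Section 2 gives the model, and Section 3 the filter and the main results. Section 4 contains the proofs. Section 5 gives two lower-bound examples, and Section 6 concludes.

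## 2. System Model and Control Objective

### 2.1 Network Model

We consider a balanced three-phase network and write dq quantities as complex numbers in a frame rotating at frequency $\omega>0$. There are three kinds of nodes:

- *Bridge* $k\in\{1,\dots,n\}$ has the controlled voltage $v_k$.
- *Sources* have prescribed voltages. They represent infinite buses and the neutral.
- *Buses* are the remaining nodes, at which Kirchhoff's current law holds.

Branch $k$ is the only branch at bridge $k$. It leads to a bus or source, the *terminal*, whose voltage is $w_k$. All other branches are called *lines*; an *RL* load is a line to the neutral. We assume that every bus is joined to a source by a path of lines.

Each branch $b$ has $R_b,L_b>0$, and its current obeys

$$L_b\dot x_b=-(R_b+j\omega L_b)x_b+u_b,\tag{1}$$

where $u_b$ is the voltage at its tail minus the voltage at its head. Thus $x_k$ is the output current of inverter $k$. The vector $x$ lies in the subspace $\mathcal K$ of vectors that satisfy the current law at every bus.

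We write $R$ and $L$ for the diagonal parameter matrices, $\langle a,a'\rangle=\operatorname{Re}\sum_b a_b\overline{a'_b}$, and $\|a\|_M^2=\langle Ma,a\rangle$.

Each inverter receives a nominal voltage $v_k^{\rm nom}(t)$. The nominal and source voltages are any measurable, locally bounded signals, so sags and phase jumps are allowed. We collect them in the vector $f(t)$ of branch voltages obtained by putting every bridge at its nominal voltage, every source at its voltage, and every bus at zero.

### 2.2 Safety and Stability

Inverter $k$ has a current limit $\bar I_k>0$, encoded by

$$h_k=1-|x_k|/\bar I_k .$$

The safe set is $\mathcal S=\{x\in\mathcal K: h_k\ge0\text{ for all }k\}$. The voltage limit is $|v_k|\le\bar V$.

For constant $f$, the *setpoint* $x^*$ is the equilibrium of (1) with $v=v^{\rm nom}$. It is *feasible* if $x^*\in\mathcal S$. Our goal is to keep $\mathcal S$ invariant, respect the voltage limit, and converge to any feasible setpoint. Inverter $k$ may use only $x_k$, $w_k$, $v_k^{\rm nom}$ and its own parameters.

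## 3. Current Limiting Safety Filter

### 3.1 Safety Filter Formulation

All inverters use the same constant $\rho>0$. Define

$$\lambda=\rho+j\omega,\qquad m_b=R_b-\rho L_b,\qquad z_k=w_k+m_kx_k .$$

If all branches have the same ratio $R_b/L_b$, we take $\rho$ to be that ratio, which each inverter knows from its own branch. Then $m=0$.

By (1), $L_k(\dot x_k+\lambda x_k)=v_k-z_k$. Given a current allowance $J_k\ge0$, the filter is

$$v_k=\operatorname*{arg\,min}_{v}\ |v-v_k^{\rm nom}|^2\quad\text{s.t.}\quad |v-z_k|\le|\lambda|L_kJ_k .\tag{2}$$

It has the closed form

$$v_k=s_kv_k^{\rm nom}+(1-s_k)z_k,\qquad s_k=\min\Big\{1,\frac{|\lambda|L_kJ_k}{|v_k^{\rm nom}-z_k|}\Big\},\tag{3}$$

with $s_k=1$ if $v_k^{\rm nom}=z_k$.

With $J_k\equiv\bar I_k$, this is a voltage limiter of the type used in [3], [4], and it is unsafe. For one inverter on an infinite bus with $m=0$, $x(0)=0$ and $|x^*|=\bar I$, the current is $(1-e^{-\lambda t})x^*$. Its magnitude reaches $(1+e^{-\pi\rho/\omega})\bar I$.

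We therefore adapt the allowance, with any gain $\gamma_k>0$:

$$
\begin{aligned}
J_k&=\sigma_k(1-2\eta_k)\bar I_k,\qquad \sigma_k=1+p_k-q_k,\\
\dot p_k&=\gamma_ke^{-p_k}(1-\sigma_k),\qquad p_k(0)=0,\\
q_k(t)&=\max_{0\le s\le t}\big[\,1+p_k(s)-h_k(s)/\eta_k(s)\,\big]_+ .
\end{aligned}\tag{4}
$$

The variable $q_k$ is the total amount *cut*. It grows just enough to keep $\sigma_k\le h_k/\eta_k$, which implies the CBF inequality $\dot h_k\ge-(|\lambda|/\eta_k)h_k$. The variable $p_k$ is the total amount *released*, and each release slows down the following ones. The running maximum is Skorokhod's reflection [12], and the slowdown is a continuous form of exponential backoff [13].

We consider two choices of the margin $\eta_k$, both with $0<\eta_k(0)<1/2$:

$$\text{fixed: }\ \eta_k(t)=\eta_k(0),\qquad\qquad\text{vanishing: }\ \eta_k(t)=\frac{\eta_k(0)}{\sqrt{1+\gamma_kt}} .$$

### 3.2 Safety Filter Feasibility and Convergence

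Let $\mathcal P$ be the set of simple paths whose interior nodes are buses, and define

$$\Delta(x)=\max_{\Gamma\in\mathcal P}\ \sum_{b\in\Gamma}|R_b-\rho L_b|\,|x_b| .$$

This vanishes for a common ratio. If $\rho\le\min_bR_b/L_b$, it is at most the largest sum of resistive drops along a path. The reactive drops $\omega L_b|x_b|$ do not enter.

We also need a notion of steady state under limiting. The *limited steady state* $x^{\rm s}(f,J)$ is the equilibrium of (1) with

$$v_k=v_k^{\rm nom}-\mu_k\lambda x_k,\qquad \mu_k\ge0,\qquad |x_k|\le J_k,\qquad \mu_k(J_k-|x_k|)=0 ,$$

where $J_k=0$ means an open circuit. Lemma 3 shows that it exists and is unique.

**Theorem 1.** *Apply (2) and (4) at every inverter of a network as in Section 2.1, and let $x(0)\in\mathcal S$.*

*(i) With either margin, the closed loop has a unique solution on $[0,\infty)$. It satisfies $x(t)\in\mathcal S$ and $0\le\sigma_k(t)\le1$ for all $t$.*

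*(ii) With either margin, every bridge and bus voltage at time $t$ lies within distance $\Delta(x(t))$ of the convex hull of the nominal and source voltages at time $t$.*

*(iii) With the vanishing margin, if $f$ is constant after some time, then*
$$x(t)=x^{\rm s}(f,\bar I)+O(t^{-1/2}).$$
*The limit equals $x^*$ whenever $x^*\in\mathcal S$, including on the boundary. If $x^*\notin\mathcal S$ and $m=0$, the limit is the point of $\mathcal S$ closest to $x^*$ in the norm $\|\cdot\|_L$.*

Part (ii) gives voltage ratings that can be checked in advance.

**Corollary 1.** *Suppose that all nominal and source voltages have magnitude at most $E$. Then $|v_k(t)|\le\bar V$ for all $k$ and $t$ in each of the following cases.*

*(a) $R_b=\rho L_b$ on every branch, and $\bar V\ge E$.*

*(b) The network is a tree with one source, and $\bar V\ge E+\max_{\Gamma\in\mathcal P}\sum_{b\in\Gamma}|m_b|\bar I_b$. Here $\bar I_b$ is the sum of the limits of the inverters that $b$ separates from the source.*

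*(c) $\vartheta:=\max_{\Gamma\in\mathcal P}\sum_{b\in\Gamma}|m_b|/R_b<1/2$, $\bar V\ge E/(1-2\vartheta)$, and $R_b|x_b(0)|\le2\bar V$ on every branch.*

In case (a), take $E=\bar V$. If the grid voltages are within the voltage limit, then every steady state that satisfies the two limits is approached from every safe state, and neither limit is violated on the way. The same tuning works on all networks with this ratio.

The fixed margin gives up a fraction $2\eta_k$ of the steady-state current. In return it gives exponential convergence and allows moving setpoints. To state this, write $\|\cdot\|=\|\cdot\|_{R+\rho L}$, and let $\Lambda_k$ be the total inductance of a fixed simple path from bridge $k$ to a source. Define

$$
\begin{gathered}
\beta=\min_b\frac{\rho R_b}{R_b+\rho L_b},\qquad
\kappa=\frac1\beta\max_b\sqrt{\rho+R_b/L_b},\qquad \gamma=\max_k\gamma_k,\\
G_k=2\kappa|\lambda|\bar I_k\sqrt{\Lambda_k},\qquad G=\sum_kG_k,\qquad
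d=\min_k\eta_k\bar I_k\sqrt{R_k+\rho L_k}.
\end{gathered}
$$

The controller does not use these constants.

**Theorem 2.** *Use the fixed margin and let $x(0)\in\mathcal S$. Put $\hat J_k=(1-2\eta_k)\bar I_k$ and $\hat x(t)=x^{\rm s}(f(t),\hat J)$. Suppose that $f$ is Lipschitz on $[t_1,\infty)$ with $\|\dot f\|_{L^{-1}}\le\nu\le\beta d/(3\kappa)$. Let $T>0$ satisfy*

$$\|x(t_1)-\hat x(t_1)\|+G\big(2+3\log(1+\gamma T)\big)<\beta dT/3 .\tag{5}$$

*Then no cut occurs after time $t_1+T$, and $\|x(t)-\hat x(t)\|$ is at most $\kappa\nu/\beta$ plus an exponentially decaying term.*

In grid-forming control the nominal voltages come from an outer loop

$$\dot\xi=\varepsilon\,\Phi(\xi,x),\qquad v^{\rm nom}=v^{\rm nom}(\xi).\tag{6}$$

We assume that $\Phi$ depends on $x$ only through the inverter currents, and that $\Phi$ and $v^{\rm nom}$ are bounded and Lipschitz for currents within their limits. An example is droop control, with $v^{\rm nom}_k=Ee^{j\xi_k}$ and $\Phi_k=P_k^*-\tfrac32\langle v_k^{\rm nom},x_k\rangle$.

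For constant source voltages, $\hat x$ is a function of $\xi$. The *phasor model* is $\xi'=\Phi(\xi,\hat x(\xi))$. It has the form of the current-limited model analyzed for lossless networks in [10].

**Theorem 3.** *Use the fixed margin and constant source voltages. Let $\xi^*$ be a locally exponentially stable equilibrium of the phasor model. Fix a compact set of initial conditions with $x(0)\in\mathcal S$ and with $\xi(0)$ in the region of attraction of $\xi^*$. For all sufficiently small $\varepsilon>0$, every solution of (1), (2), (4), (6) from this set satisfies Theorem 1(i) and (ii), and $(\xi,x)\to(\xi^*,\hat x(\xi^*))$.*

The main difficulty is that a cut at one inverter disturbs its neighbors and can force further cuts, conceivably forever. We do not try to show that an individual cut reduces any energy. Instead we use the fact that an inverter can cut little more than it has released. The total variation of the allowances therefore grows only logarithmically in time. This forces a moment at which the whole network is nearly at rest, and after that moment no cut is needed.

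## 4. Proofs of Theorems 1–3

We state four lemmas, derive the theorems from them, and then prove the lemmas. Put $y=\dot x+\lambda x\in\mathcal K$, so that (1) reads $u=Ly+mx$. Differential relations hold almost everywhere.

The terminal voltages depend instantaneously on the bridge voltages. The first lemma resolves this algebraic loop.

**Lemma 1 (Well-posedness).** *Given $x$, $f$ and $J\ge0$, the circuit equations and (2) determine $y$ and all voltages uniquely, with*

$$y=Y(x,f,J):=\operatorname*{arg\,min}_{y\in\mathcal K,\ |y_k|\le|\lambda|J_k}\ \tfrac12\|y\|_L^2+\langle mx-f,y\rangle .\tag{7}$$

*The map $Y$ is Lipschitz, and*

$$\|Y(x,f,J)-Y(x,f',J')\|_L\le\|f-f'\|_{L^{-1}}+2|\lambda|\sum_k\sqrt{\Lambda_k}\,|J_k-J_k'| .\tag{8}$$

**Lemma 2 (Maximum principle).** *The bridge and bus voltages of Lemma 1 lie within distance $\Delta(x)$ of the convex hull of the nominal and source voltages.*

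**Lemma 3 (Contraction).** *For fixed $f$ and $J$, the field $F(x)=-\lambda x+Y(x,f,J)$ on $\mathcal K$ satisfies*

$$\big\langle (R+\rho L)(x-x'),F(x)-F(x')\big\rangle\le-\beta\|x-x'\|^2 .\tag{9}$$

*Its unique zero is $x^{\rm s}(f,J)$, and*

$$\|x^{\rm s}(f,J)-x^{\rm s}(f',J')\|\le\kappa\|f-f'\|_{L^{-1}}+\sum_kG_k\frac{|J_k-J'_k|}{\bar I_k}.\tag{10}$$

**Lemma 4 (Cuts and releases).** *Let $f$ be locally Lipschitz on $[t_1,\infty)$. Along the solution of Theorem 1(i), define*

$$D=\|x-x^{\rm s}(f,J)\|,\qquad A=\sum_kG_k\dot p_k,\qquad \psi=\kappa\|\dot f\|_{L^{-1}}+2\sum_kG_k|\dot\eta_k| .$$

*(a) For every $T>0$,*
$$\int_{t_1}^{t_1+T}(\beta D+A)\,dt\le D(t_1)+G\big(1+3\log(1+\gamma T)\big)+\int_{t_1}^{t_1+T}\psi\,dt .$$

*(b) On any interval $[t_0,t_2)\subset[t_1,\infty)$ on which $D<d$, every $q_k$ is constant, and*
$$\dot D\le-\beta D+A+\psi,\qquad A(t)\le\min\Big\{A(t_0),\frac G{t-t_0}\Big\},\qquad \dot\sigma_k\ge\gamma_ke^{-q_k}(1-\sigma_k).$$

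**Proof of Theorem 1.** (i) For the moment, replace $\sigma_k$ by its projection onto $[0,1]$ in the formulas for $J_k$ and $\dot p_k$, and replace $e^{-p_k}$ by $e^{-|p_k|}$. By Lemma 1, $(\dot x,\dot p)$ at time $t$ is then a Lipschitz function of the path $(x,p)|_{[0,t]}$ in the supremum norm, uniformly for bounded $t$. Picard iteration gives a unique solution on $[0,\infty)$. The functions $x,p,q$ are locally Lipschitz, and $p,q$ are nonnegative and nondecreasing.

We have $\sigma_k(0)\le1$, and $\sigma_k$ is nonincreasing wherever it exceeds $1$. Hence $\sigma_k\le1$.

By (4), $\sigma_k\le h_k/\eta_k$. Wherever $h_k<0$, we therefore have $J_k=0$ and $\dot x_k=-\lambda x_k$, so $h_k$ is increasing. Since $h_k(0)\ge0$, it follows that $h_k\ge0$ always. Then $q_k\le1+p_k$, which means $\sigma_k\ge0$.

The replacements are thus never active. Conversely, any solution of the original system has $\sigma_k\ge0$, because (2) must be feasible, and $\sigma_k\le1$ by the argument above. It therefore solves the modified system, which gives uniqueness.

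(ii) This is Lemma 2.

(iii) Let $f$ be constant on $[t_1,\infty)$. Then $\psi=O(t^{-3/2})$, and $d(t)\ge d_0t^{-1/2}$ for $t\ge1$ and some $d_0>0$. By Lemma 4(a), the integral of $\beta D+A$ over $[t_1,2T]$ is $O(\log T)$. So for every large $T$ there is a time $t_0\in[T,2T]$ with

$$\beta D(t_0)+A(t_0)\le t_0^{-3/4}.$$

Choose $T\ge3/(2\beta)$ so large that, for all $t\ge T$,

$$\psi(t)\le t^{-3/4},\qquad G/t\le t^{-3/4},\qquad B(t):=(6/\beta)\,t^{-3/4}<d(t).$$

Then $D(t_0)\le B(t_0)<d(t_0)$. Let $[t_0,t_2)$ be the maximal interval on which $D<d$.

On this interval $A(t)\le2t^{-3/4}$. Indeed, Lemma 4(b) gives $A(t)\le A(t_0)$, which suffices for $t\le2t_0$, and $A(t)\le2G/t$ for $t\ge2t_0$. Therefore

$$\dot D\le-\beta D+3t^{-3/4},\qquad\text{while}\qquad \dot B\ge-\tfrac\beta2B=-\beta B+3t^{-3/4}.$$

Hence $D\le B<d$ on the interval, and continuity forces $t_2=\infty$.

By Lemma 4(b), $1-\sigma_k$ now decays exponentially, so $\bar I_k-J_k=O(t^{-1/2})$. Together with $D\le B$ and (10), this gives the stated rate.

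If $x^*\in\mathcal S$, then $x^*$ satisfies the definition of $x^{\rm s}(f,\bar I)$ with $\mu=0$. If $m=0$, then $f-\lambda Lx^*$ is orthogonal to $\mathcal K$, so the objective in (7) equals $\frac12\|y-\lambda x^*\|_L^2$ plus a constant. Its minimizer is $\lambda x^{\rm s}$, and for $J=\bar I$ its feasible set is $\lambda\mathcal S$. This proves the last claim. ∎

**Proof of Corollary 1.** By Theorem 1(ii), every node voltage has magnitude at most $E+\Delta(x)$. In (a), $\Delta=0$. In (b), the current law gives $|x_b|\le\bar I_b$.

For (c), let $X=\max_bR_b|x_b|$, so that $\Delta\le\vartheta X$. On a branch attaining this maximum,

$$L_b\tfrac{d}{dt}|x_b|\le|u_b|-X\le2(E+\vartheta X)-X\le(1-2\vartheta)(2\bar V-X).$$

Hence $X\le2\bar V$ at all times, and $|v_k|\le E+2\vartheta\bar V\le\bar V$. ∎

**Proof of Theorem 2.** Here $\psi\le\kappa\nu\le\beta d/3$. By (10),

$$\big|\,D-\|x-\hat x\|\,\big|\le\sum_kG_k(1-\sigma_k)\le G.\tag{11}$$

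Lemma 4(a), (5) and (11) give a time $t_0\in[t_1,t_1+T]$ with $\beta D(t_0)+A(t_0)<2\beta d/3$. On the maximal interval $[t_0,t_2)$ on which $D<d$, Lemma 4(b) gives

$$D\le\max\big\{D(t_0),\ (A(t_0)+\kappa\nu)/\beta\big\}<d .$$

So $t_2=\infty$, and there are no cuts after $t_0$.

Both $1-\sigma_k$ and $A\le\gamma\sum_kG_k(1-\sigma_k)$ then decay exponentially. The estimate follows from $\dot D\le-\beta D+A+\kappa\nu$ and (11). ∎

**Proof of Theorem 3.** Extend $\Phi$ to all currents by first projecting each $x_k$ onto its disc. The proof of Theorem 1(i) and (ii) then applies with $\xi$ added to the state. Below, $C$ and $\alpha$ denote positive constants that do not depend on $\varepsilon$ or on the initial condition in the compact set.

Since $\|\dot f\|_{L^{-1}}\le C\varepsilon$, Theorem 2 applies for small $\varepsilon$, with $t_1=0$ and a single $T$. After time $T$ we have $D<d$, and each $q_k$ is a constant no larger than $1+\log(1+\gamma T)$. Put

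$$Z=D+2\sum_kG_k(1-\sigma_k).$$

By (11) and Lemma 4(b), for $t\ge T$,

$$\|x-\hat x\|\le Z\le C,\qquad \dot Z\le-\beta D-A+\psi\le-\alpha Z+C|\dot\xi| .$$

Thus $Z\le Ce^{-\alpha(t-T)}+C\varepsilon$. For fixed $S$, Gronwall's inequality shows that on $[0,S/\varepsilon]$ the state $\xi(t)$ is within $O(\varepsilon)$ of the phasor solution at time $\varepsilon t$. Taking $S$ large and then $\varepsilon$ small puts $\xi(S/\varepsilon)$ in any prescribed neighborhood of $\xi^*$.

Let $\varphi_s$ be the phasor flow, and take $a>0$ below its local decay rate. Near $\xi^*$, define

$$W(\xi)=\sup_{s\ge0}e^{as}|\varphi_s(\xi)-\xi^*| .$$

The supremum is attained in a fixed bounded interval, so $W$ is Lipschitz. It satisfies $W(\xi^*)=0$, $W\ge|\xi-\xi^*|$ and $W(\varphi_s\xi)\le e^{-as}W(\xi)$. Along the full dynamics this gives

$$\dot W\le\varepsilon(-aW+CZ),\qquad \dot Z\le-\alpha Z+C\varepsilon(W+Z).$$

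For small $\varepsilon$, the function $W+\sqrt\varepsilon Z$ therefore decays exponentially while $\xi$ is near $\xi^*$. It is small at time $S/\varepsilon$, so $\xi$ stays near $\xi^*$, and both $W$ and $Z$ tend to zero. ∎

### 4.1 Proof of Lemma 1

For a vector $\phi$ of bus voltages, let $\partial\phi$ be the branch voltages it produces when all other nodes are at zero. The range of $\partial$ is $\mathcal K^\perp$, and $\partial$ is injective because every bus is connected to a source.

Put $c_k=v_k^{\rm nom}-v_k$, and $c_b=0$ on lines. Let $N_{J_k}$ and $\Pi_{J_k}$ denote the normal cone of, and the projection onto, the disc of radius $|\lambda|J_k$. The circuit equations and (2) are equivalent to

$$y\in\mathcal K,\qquad Ly+mx-f+c\in\mathcal K^\perp,\qquad c_k\in N_{J_k}(y_k).\tag{12}$$

The normal cone of an intersection of convex sets is the sum of their normal cones when their relative interiors meet [16, Cor. 23.8.1]. Here they meet at $y=0$. So (12) is the optimality condition of the strongly convex problem (7), and $y$ exists and is unique.

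Let $\pi^k\in\mathcal K$ be the unit flow along the path defining $\Lambda_k$. It equals $1$ on branch $k$, vanishes on the other inverter branches, and has $\|\pi^k\|_L^2=\Lambda_k$. Pairing (12) with $\pi^k$ and $j\pi^k$ determines $c_k$. Injectivity of $\partial$ then determines the bus voltages.

The vector $Y$ is the $\|\cdot\|_L$-projection of $L^{-1}(f-mx)$ onto a convex set. This gives Lipschitz continuity in $x$ and the first term of (8).

For the second term, let $(y',c')$ solve (12) for $J'$. Put $a_k=y'_k+c'_k/L_k$, so that $y_k'=\Pi_{J'_k}(a_k)$. Define

$$\delta_k=\Pi_{J_k}(a_k)-y'_k,\qquad \zeta=\sum_k\delta_k\pi^k,\qquad y''=y'+\zeta,\qquad c''_k=c'_k-L_k\delta_k .$$

Then $|\delta_k|\le|\lambda||J_k-J'_k|$ and $c''_k=L_k(a_k-y_k'')\in N_{J_k}(y''_k)$. Moreover

$$Ly''+c''=Ly'+c'+L\zeta^0,$$

where $\zeta^0$ is $\zeta$ with its inverter entries set to zero. By (12), $y''=Y(x,f+L\zeta^0,J)$. Hence

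$$\|Y(x,f,J)-y'\|_L\le\|\zeta^0\|_L+\|\zeta\|_L\le2\sum_k|\delta_k|\sqrt{\Lambda_k}.\qquad∎$$

### 4.2 Proof of Lemma 2

Let $U$ assign the actual voltage to each bus and source, and $v_k^{\rm nom}$ to bridge $k$. Let $\hat u$ be the resulting branch voltages. By (1) and (3),

$$y_b=g_b(\hat u_b-m_bx_b),$$

where $g_b=1/L_b$ on lines and $g_k=s_k/L_k$. These are the equations of a resistor network with real, nonnegative conductances and series sources $m_bx_b$.

We use the standard path decomposition of an electrical flow; see [15]. Fix a bus $a$. Hold all bridges and sources at zero, and inject a unit current at $a$ into the conductances $g$. Since every bus is joined to a source by lines, this defines a real potential $\phi\ge0$ on the buses.

The flow $g\,\partial\phi$ runs from higher to strictly lower potential. It therefore has no cycles and never leaves a bridge or source. Removing paths one at a time writes it as

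$$g\,\partial\phi=\sum_\Gamma\alpha_\Gamma\chi^\Gamma,\qquad \alpha_\Gamma\ge0,\qquad \sum_\Gamma\alpha_\Gamma=1 .$$

Here $\chi^\Gamma$ is the signed indicator of a path $\Gamma\in\mathcal P$ from $a$ to a bridge or source, denoted $\mathrm{end}(\Gamma)$.

Since $y\in\mathcal K$,

$$0=\sum_b(\partial\phi)_b\,y_b=\sum_\Gamma\alpha_\Gamma\sum_b\chi_b^\Gamma(\hat u_b-m_bx_b).$$

The sum of $\hat u$ along a path telescopes, so

$$U_a=\sum_\Gamma\alpha_\Gamma\Big(U_{\mathrm{end}(\Gamma)}+\sum_b\chi^\Gamma_bm_bx_b\Big).\tag{13}$$

This proves the claim for buses. Formula (13) also holds at a source, with the empty path.

Now let $a$ be the terminal of inverter $k$, and add $m_kx_k$ to (13) to obtain $z_k$. If $\Gamma$ ends at bridge $k$, it consists of branch $k$ traversed backwards, and the two terms $m_kx_k$ cancel. Otherwise branch $k$ followed by $\Gamma$ is again a path in $\mathcal P$. So $z_k$ is within $\Delta(x)$ of the convex hull. By (3), the same holds for $v_k$. ∎

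### 4.3 Proof of Lemma 3

The field $F$ is a continuous gradient projection [17] with an added rotation. Let $\tilde x,\tilde y,\tilde c$ be the differences between the solutions of (12) at $x$ and $x'$. Normal cones are monotone, so

$$\langle L\tilde y+m\tilde x,\tilde y\rangle=-\langle\tilde c,\tilde y\rangle\le0 .$$

Put $a=\tilde y-\rho\tilde x$. The left side equals

$$\langle La+R\tilde x,\ a+\rho\tilde x\rangle=\|a\|_L^2+\langle(R+\rho L)\tilde x,a\rangle+\rho\|\tilde x\|_R^2 .$$

Now $F(x)-F(x')=a-j\omega\tilde x$, and the rotation term contributes nothing to (9). The left side of (9) is therefore at most $-\rho\|\tilde x\|_R^2\le-\beta\|\tilde x\|^2$.

Since $F$ is Lipschitz, (9) makes $x\mapsto x+\tau F(x)$ a contraction for small $\tau>0$. So $F$ has exactly one zero. With $y=\lambda x$, condition (12) is the definition of the limited steady state.

Finally, let $x'=x^{\rm s}(f',J')$. By (9),

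$$\beta\|x^{\rm s}(f,J)-x'\|\le\|F(x')\|=\|Y(x',f,J)-Y(x',f',J')\| .$$

Since $\|\cdot\|\le\beta\kappa\|\cdot\|_L$, inequality (8) gives (10). ∎

### 4.4 Proof of Lemma 4

As in the analysis of reference governors [14], we compare the state with a moving steady state. By (4), $|\dot J_k|\le\bar I_k(|\dot\sigma_k|+2|\dot\eta_k|)$. Then (9) and (10) give

$$\dot D\le-\beta D+\sum_kG_k|\dot\sigma_k|+\psi .\tag{14}$$

(a) We have $\frac d{dt}e^{p_k}\le\gamma$ and $e^{p_k}\ge1$. So $p_k$ increases by at most $\log(1+\gamma T)$ on any interval of length $T$. Also,

$$|\dot\sigma_k|\le\dot p_k+\dot q_k=2\dot p_k-\dot\sigma_k .$$

Because $0\le\sigma_k\le1$, the integral of $|\dot\sigma_k|$ is at most $1+2\log(1+\gamma T)$. Integrating (14) and adding the integral of $A$ proves (a).

(b) The limited steady state satisfies $|x^{\rm s}_k|\le J_k\le(1-2\eta_k)\bar I_k$. If $D<d$, then $|x_k-x_k^{\rm s}|<\eta_k\bar I_k$, so $h_k>\eta_k$. Using $\sigma_k\le1$, we get

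$$1+p_k-h_k/\eta_k<p_k\le q_k .$$

The running maximum $q_k$ is therefore constant on the interval. It follows that

$$\dot\sigma_k=\dot p_k=\gamma_ke^{-p_k}(q_k-p_k)\ge\gamma_ke^{-q_k}(1-\sigma_k),$$

and (14) becomes the stated inequality for $D$.

As $p_k$ increases towards $q_k$, the rate $\dot p_k$ does not increase, and its integral over the interval is at most $1$. So $A$ is nonincreasing and $(t-t_0)A(t)\le G$. ∎

## 5. Analytical Examples

Both examples use two inverters with $L_1=L_2=1$ and $R_1=R_2=\rho$ in per unit. They share a bus with voltage $w$, and line $0$ leads from this bus to a source with voltage $E>0$. From $y_k=v_k-w$ and $y_0=y_1+y_2$ we obtain

$$w=\frac{E+m_0x_0+L_0(v_1+v_2)}{1+2L_0}.\tag{15}$$

### 5.1 Voltage demand of the usual CBF filter

The usual filter minimizes $|v_k-v_k^{\rm nom}|$ subject only to the CBF inequality. At the current limit, this inequality is the half-plane $\langle y_k,x_k\rangle\le\rho\bar I_k^2$. We show that no fixed multiple of $E$ bounds its voltage demand, even with a common $R/L$ ratio.

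Fix $\delta\in(0,\pi)$, and take $v^{\rm nom}_{1,2}=Ee^{\pm j\delta}$ and $\bar I_1=\bar I_2=\bar I=E\delta/\omega$. For small $\theta>0$, choose a weak, lightly damped grid:

$$m_0=0,\qquad \rho=\theta^2,\qquad 1+2L_0=\theta^{-2}.$$

When $v_2=\overline{v_1}$, equation (15) gives

$$y_1=j\operatorname{Im}v_1+\theta^2(\operatorname{Re}v_1-E).$$

In particular $|\lambda x_k^*|\le E\delta$, so the setpoint is feasible.

Consider the safe state $x_{1,2}=\bar Ie^{\pm j\theta}$. The voltages $v_{1,2}=Ee^{\pm j\delta}-\mu e^{\pm j\theta}$ make both constraints active when

$$\mu=\frac{E\sin\delta\sin\theta-\theta^2\big(E(1-\cos\delta)\cos\theta+\bar I\big)}{\sin^2\theta+\theta^2\cos^2\theta}\sim\frac{E\sin\delta}{2\theta}.$$

For small $\theta$ we have $\mu>0$, so these voltages solve both filter problems. They are the only solution, by the proof of Lemma 1 with half-planes in place of discs. Thus $|v_k|\to\infty$ as $\theta\to0$. On the same networks, the filter of Section 3 keeps $|v_k|\le E$.

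### 5.2 Sharpness of the resistive term

Fix $\Delta_0>0$. For small $\epsilon>0$, take

$$L_0=\epsilon,\qquad m_0=\Delta_0,\qquad \bar I_1=1+\epsilon,\qquad \bar I_2=\epsilon .$$

For nominal voltages of magnitude at most $E$, Corollary 1(b) shows that $\bar V=E+(1+2\epsilon)\Delta_0$ is enough for our filter.

Now start from the safe state $x_1=1+\epsilon$, $x_2=-\epsilon$, $x_0=1$, and apply any measurable voltages with $|v_k|\le\bar V$. As $t\downarrow0$, equation (15) gives

$$\tfrac d{dt}|x_2|=-\rho\epsilon+\operatorname{Re}(w-v_2)+o(1)\ \ge\ -\rho\epsilon+\frac{E+\Delta_0-2\epsilon\bar V}{1+2\epsilon}-\bar V+o(1).$$

Inverter 2 therefore exceeds its limit immediately unless

$$\bar V\ge\frac{E+\Delta_0-\rho\epsilon(1+2\epsilon)}{1+4\epsilon}.$$

Both bounds tend to $E+\Delta_0$ as $\epsilon\to0$. So no controller that keeps $\mathcal S$ invariant, even a centralized one with an exact model, can replace the resistive term in Corollary 1(b) by a smaller fixed multiple of it.

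## 6. Conclusions

On *RL* networks connected to a source or neutral, a local filter can enforce every current limit and still converge to every feasible constant setpoint. With a common $R/L$ ratio it needs no voltage beyond the largest nominal or grid magnitude. In general the extra voltage is a resistive drop, which cannot be avoided in the worst case.

The results have several restrictions. The model has no capacitors, and it assumes exact measurements without sampling or delay. Every inverter must be able to produce the largest nominal or source voltage in the network. Outer loops are covered only when they are slow. The constants in Theorem 2 depend on the network and are not optimized. Finally, the release rate never recovers after an event, so an implementation would need a reset rule, which we have not analyzed. Future work includes *LC* filters, sampled implementations and unequal voltage limits.

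## References

[1] T. Joswig-Jones and B. Zhang, "Safe control of grid-interfacing inverters with current magnitude limits," *Hawaii Int. Conf. System Sciences*, 2025; arXiv:2409.13890.

[2] B. Fan, T. Liu, F. Zhao, H. Wu, and X. Wang, "A review of current-limiting control of grid-forming inverters under symmetrical disturbances," *IEEE Open J. Power Electron.*, 2022.

[3] J. M. Bloemink and M. R. Iravani, "Control of a multiple source microgrid with built-in islanding detection and current limiting," *IEEE Trans. Power Del.*, 2012.

[4] T. Erckrath, P. Unruh, and M. Jung, "Voltage phasor based current limiting for grid-forming converters," *IEEE Energy Convers. Congr. Expo.*, 2022.

[5] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[6] B. Rathnayake and S. Geng, "Grid-forming control with assignable voltage regulation guarantees and safety-critical current limiting," arXiv:2603.02975, 2026.

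[7] D. Groß, "Constraint-aware grid-forming control for current limiting," arXiv:2512.00644, 2025.

[8] A. Afshari and D. Groß, "Constrained grid-forming control for photovoltaic systems: A control barrier function approach," arXiv:2610.17606, 2026.

[9] M. A. Desai, X. He, L. Huang, and F. Dörfler, "Saturation-informed current-limiting control for grid-forming converters," arXiv:2404.07682, 2024.

[10] W. Zhou and Y. Gu, "An energy-based framework for transient stability of grid-forming converter networks with current limiting," arXiv:2609.36978, 2026.

[11] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," *IEEE Trans. Control Netw. Syst.*, 2019; arXiv:1802.08881.

[12] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, 1961.

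[13] R. M. Metcalfe and D. R. Boggs, "Ethernet: Distributed packet switching for local computer networks," *Commun. ACM*, 1976.

[14] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, 2017.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differential Equations*, 1994.
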